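# HOW FAR DOES CONCENTRATION OF STIELTJES TRANSFORMS EXTEND? SHARP BOUNDS FOR WEIGHTED SPECTRAL STATISTICS AND A COUNTEREXAMPLE FOR PRINCIPAL COMPONENTS

Claude

*Autonomous unpublished manuscript*

Let $M=\sum_{i=1}^n r_ir_i^\top$, where the $r_i$ are independent vectors in $\mathbb R^p$ and $p/n$ is bounded below. El Karoui showed, with no further assumption, that the trace of the resolvent of $M$ against a bounded matrix $\Sigma$ fluctuates by $O(\sqrt n)$.

We find, up to constant factors, the largest possible standard deviation of $\operatorname{trace}(f(M)\Sigma)$ for every continuous $f$ with a finite limit at infinity. For each $f$, the bound obtained by approximating $f$ with resolvents is sharp. In particular, the worst case over Lipschitz functions supported in a fixed interval is $\sqrt{n\log n}$. These lower bounds use vectors that are not identically distributed.

For spectral cutoffs we obtain the sharp order with i.i.d. data, when $p\asymp n$ and $\Sigma$ is a well-conditioned population covariance. A smooth cutoff of small width $\delta$ has worst-case standard deviation of order $\min\{n,\sqrt n\log(1/\delta)\}$. Consequently, there are i.i.d. models in which the proportion of population variance captured by the leading sample principal components remains random as $n\to\infty$.

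**1. Introduction.** Much of the usefulness of random matrix theory in statistics comes from self-averaging: a normalized spectral statistic of a large covariance matrix is close to a deterministic number. For statistics of the eigenvalues alone, independence of the observations is enough. Lemma 6 of El Karoui [10] shows that $\operatorname{trace}((M-z\operatorname{Id})^{-1})$ has fluctuations of order at most $\sqrt n/\operatorname{Im}z$. Guntuboyina and Leeb [12] and Bordenave, Caputo and Chafaï [3] obtained the rate $\sqrt n$ for $\operatorname{trace}f(M)$ whenever $f$ has bounded variation.

Many quantities of practical interest also involve eigenvectors, and have the form $\operatorname{trace}(f(M)\Sigma)$. For instance, if $\Sigma$ is the population covariance and $f$ is the indicator of a half-line, this is the variance of a new observation that principal component analysis (PCA) retains. Ledoit and Péché [14] found the limits of such statistics in the standard linear model. For recent work on eigenvector-weighted statistics, see [15, 19].

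Remark 1 of [10] notes that the distribution-free bound for the resolvent survives the insertion of $\Sigma$. One might therefore expect the extension to bounded variation to survive as well. We show that it does not, and we determine what remains true.

Our first result is that, when $p/n$ is bounded below, El Karoui's remark already gives the best possible order for every continuous $f$ with a finite limit at infinity. One approximates $f$ by a superposition of resolvents, applies the remark to each resolvent, and bounds the error trivially. Theorem 1 shows that some independent vectors attain the resulting bound, up to a constant that does not depend on $f$.

Our second result concerns i.i.d. observations with $p\asymp n$. A smooth spectral cutoff of relative width $\delta$ self-averages in every model precisely when $\log(1/\delta)=o(\sqrt n)$. In particular, the out-of-sample performance of PCA need not have a deterministic equivalent, even for data of norm $O(\sqrt n)$ with a well-conditioned covariance. These examples lack the concentration properties assumed in Theorem 2 of [10], and do not conflict with it.

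The closest negative results that we know of are deterministic. Krein [13] showed that a rank one perturbation can change a spectral projection by an operator that is not trace class. Farforovskaya [11] found a related phenomenon for Lipschitz functions; see also [16]. Peller [17, 18] connected such questions with Hankel operators and the Besov space $B^1_{1,1}$, whose description by superpositions of resolvents goes back to [2, 7]. We borrow from this theory, and Proposition 1 below can be viewed as a finite-dimensional, quantitative version of Peller's necessary condition.

Sensitivity to one observation does not give the correct variance, however. The lower bounds require order $n$ observations to be nearly as influential as possible at the same time. We achieve this by converting the fluctuation of a binomial count into a perturbation of rank about $\sqrt n$, in directions chosen in advance.

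Section 2 treats general test functions. Section 3 treats i.i.d. data and PCA.

**2. On weighted spectral statistics of sums of independent rank one matrices.** We write $\|A\|$ and $\|A\|_1$ for the operator and trace norms, $\|\sigma\|$ for the total variation of a measure, and sd for standard deviation. In this section $c$ and $C$ denote positive absolute constants. Define
$$V_{n,p}(f)=\sup\ \operatorname{sd}\Big[\operatorname{trace}\Big(f\Big(\sum_{i=1}^n r_ir_i^\top\Big)\Sigma\Big)\Big].$$
The supremum is over independent $r_i\in\mathbb R^p$ and deterministic $\Sigma$ with $0\preceq\Sigma\preceq\operatorname{Id}$.

For $z=u+iv$ in the upper half-plane $\mathbb C^+$, let $\varphi_z(x)=v/(x-z)$. A *superposition of mass at most $t$* is a function
$$g(x)=\operatorname{Re}\int_{\mathbb C^+}\varphi_z(x)\,d\sigma(z),\qquad\|\sigma\|\le t,$$
where $\sigma$ is a complex measure. Such a function is continuous, vanishes at infinity, and has total variation at most $\pi t$. For $m>0$, let
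$$K_m(f)=\inf\Big\{t+m\sup_{x\ge0}|f(x)-a-g(x)|\Big\},$$
where $a\in\mathbb R$, $t\ge0$, and $g$ is a superposition of mass at most $t$. Clearly $K_{lm}\le lK_m$ for $l\ge1$.

Finally, $\mathcal C$ denotes the continuous real functions on $[0,\infty)$ with a finite limit at infinity.

2.1. *The upper bound.* We first record the consequence of [10], Remark 1, that will turn out to be sharp.

LEMMA 1. *For every bounded Borel $f$, we have $V_{n,p}(f)\le2\sqrt n\,K_{\sqrt n}(f)$.*

PROOF. Let $A$ be symmetric and $R=(A-z\operatorname{Id})^{-1}$. Since $\operatorname{Im}(w^\top Rw)=v\|Rw\|^2$,
$$\|\varphi_z(A+ww^\top)-\varphi_z(A)\|_1=\frac{v\|Rw\|^2}{|1+w^\top Rw|}\le1.$$
The Efron–Stein inequality ([4], Theorem 3.1) gives $\operatorname{var}Z\le\sum_i\mathbf E(Z-Z_i)^2$ whenever $Z_i$ does not depend on $r_i$. Hence a superposition of mass $t$ contributes at most $t\sqrt n$ to the standard deviation. For the remainder $h$, the matrix $h(M)-h(0)\operatorname{Id}$ has rank at most $n$, so it contributes at most $2n\sup|h|$. □

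Two standard ways of producing superpositions will be useful.

FACT 1. (i) *For $a\in\mathbb C$, the function $\operatorname{Re}(a\varphi_z^2)$ is a superposition of mass at most $4|a|$.*

(ii) *For every $\ell>0$, a compactly supported real $C^2$ function $g$ is a superposition of mass at most $C\int(|g|/\ell+|g'|+\ell|g''|)$.*

PROOF. For (i), use Cauchy's formula on the circle of radius $v/2$ about $z$. For (ii), let $\tilde g(z)=(g(u)+ivg'(u))\theta(v/\ell)$, where $\theta$ is a fixed smooth even cutoff equal to 1 near 0. The Cauchy–Pompeiu formula gives the representation with $d\sigma=2(\pi v)^{-1}\bar\partial\tilde g\,du\,dv$. □

2.2. *Worst-case fluctuations for a given test function.* Lemma 1 cannot be improved for any $f\in\mathcal C$.

THEOREM 1. *For all $n,p\ge3$ and all $f\in\mathcal C$,*
$$c\min(1,p/n)\sqrt n\,K_{\sqrt n}(f)\le V_{n,p}(f)\le2\sqrt n\,K_{\sqrt n}(f).$$

The next corollary should be compared with the unweighted case, where bounded variation suffices for the rate $\sqrt n$.

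COROLLARY 1. (a) *A function $f\in\mathcal C$ satisfies $V_{n,n}(f)=O(\sqrt n)$ if and only if it is a constant plus a superposition of finite mass.*

(b) *The supremum of $V_{n,n}(f)$ over $1$-Lipschitz functions vanishing outside $(0,1)$ is of order $\sqrt{n\log n}$.*

2.3. *Proof of Theorem 1.* The proof passes through the deterministic quantity
$$D_m(f)=\sup\{\|f(A+ww^\top)-f(A)\|_1:\ A\in\mathbb R^{m\times m},\ A\succeq0,\ w\in\mathbb R^m\},$$
which is nondecreasing in $m$. We first bound $V_{n,p}$ below in terms of $D_m$. We then prove the following.

PROPOSITION 1. *For $f\in\mathcal C$ and every integer $m\ge1$, we have $K_m(f)\le CD_m(f)$.*

2.3.1. *From a binomial count to a perturbation of large rank.*

LEMMA 2. *Let $f\in\mathcal C$, $q=\lfloor\min(n,p)/3\rfloor\ge1$ and $k=\lfloor\sqrt q\rfloor$. Then $V_{n,p}(f)\ge ckD_k(f)$.*

PROOF. Let $A,H\succeq0$, and let $\Pi$ project onto the range of $H$. As $t\to\infty$, the matrix $f(A+tH)$ converges to the direct sum of $f(\infty)\Pi$ and $f$ applied to the compression of $A$ to $\ker H$. Indeed, block inversion proves this for $1/(1+x)$, and $f$ is a continuous function of $1/(1+x)\in[0,1]$. The limit depends on $H$ only through $\Pi$, and does so continuously.

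For $H=ww^\top$, call the limit $f(A_\infty)$. It is unchanged when $A$ is replaced by $A+ww^\top$. By the triangle inequality, there are therefore a $k\times k$ matrix $A\succeq0$, a vector $w\ne0$ and an orthogonal projection $\Sigma_0$ such that
$$|\operatorname{trace}((f(A_\infty)-f(A))\Sigma_0)|\ge D_k(f)/6.$$

Work in $\mathbb R^q\oplus(\mathbb R^k\otimes\mathbb R^k)\subset\mathbb R^p$, and put $\Sigma=\Sigma_0\otimes\operatorname{Id}_k$ on the second summand. Use $k^2$ deterministic vectors to produce $A\otimes\operatorname{Id}_k$ there.

Let $U=w\otimes\mathbb R^k$. For $1\le i\le2q$, let $(a_i,b_i)\in\mathbb R^q\oplus U$ have coordinates $(1,i,\dots,i^{q+k-1})$. Take
$$r_i=\sqrt t\,\beta_i(a_i+\kappa b_i),$$
where $\kappa>0$ and the $\beta_i$ are independent Bernoulli$(1/2)$ variables. All remaining vectors are zero. Put $B=\sum\beta_i$.

If $B\ge q+k$, the nonzero random vectors span $\mathbb R^q\oplus U$. As $t\to\infty$, the statistic tends to $k\operatorname{trace}(f(A_\infty)\Sigma_0)$.

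If $B\le q$, the selected $a_i$ are linearly independent. The span of the random vectors then tends to a subspace of $\mathbb R^q$ as $\kappa\to0$. Letting first $t\to\infty$ and then $\kappa\to0$, the statistic tends to $k\operatorname{trace}(f(A)\Sigma_0)$.

Both events have positive probability for every $q$, and these probabilities have positive limits by the central limit theorem. The sample space is finite, so we may pass to the limit in the variance. The lemma follows. □

2.3.2. *What rank one perturbations detect.* We turn to Proposition 1. Subtract a constant so that $f(\infty)=0$, and put $F(x)=f(x^2)$ for $x\in\mathbb R$.

Let $W_m(h)$ be the supremum of the sum of the oscillations of $h$ over $m$ intervals with disjoint interiors. Then $W_{lm}\le lW_m$ for positive integers $l$.

Given $0\le a_1<b_1<\dots<a_m<b_m$, we can write
$$\prod_j\frac{b_j-z}{a_j-z}=1+\sum_j\frac{w_j^2}{a_j-z}$$
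with real $w_j$. The matrix $\operatorname{diag}(a_j)+ww^\top$ has eigenvalues $b_j$. Taking traces gives $|\sum_j(f(b_j)-f(a_j))|\le D_m(f)$. Treating positive and negative increments separately, we obtain
$$W_m(F)\le2W_m(f)\le4D_m(f).\tag{1}$$

A *bump of width $\ell$* is a function $\psi_0((x-a)/\ell)$, where $\psi_0$ is a real $C^2$ function supported in $[-1,1]$ with $|\psi_0''|\le1$. By Fact 1, bumps are superpositions of mass at most $C$.

LEMMA 3. *Let $D=D_{4m}(f)$. We can write $F=F_1+h$, where $F_1$ is a superposition of mass at most $CD$, and $|\int h\psi|\le C\ell D/m$ for every bump $\psi$ of width $\ell$ and integral zero.*

PROOF. Put
$$k_z(x)=\frac{v^{3/2}}{(x-z)^2},\qquad a(z)=\int_{\mathbb R}Fk_z^2\,dx,\qquad d\eta(z)=\frac{du\,dv}{v^2}.$$
Tile $\mathbb C^+$ by the squares $I\times[|I|,2|I|)$, where $I$ ranges over dyadic intervals. We claim that, if $z_1,\dots,z_m$ lie in distinct squares, then
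$$\sum_l|a(z_l)|\le CD.\tag{2}$$

We use a finite-dimensional case of Clark's construction [6] and Aleksandrov's averaging formula [1]. Let $Q(x)=\prod_l(x-z_l)^2$ and $d=2m$. Let $\mathcal H\subset L^2(\mathbb R)$ consist of the functions $P/Q$, where $P$ is a complex polynomial of degree less than $d$. Put $\Theta=\overline Q/Q$ on $\mathbb R$.

The argument of $\Theta$ is strictly monotone. For $0<\theta<2\pi$, the equation $\Theta(x)=e^{i\theta}$ has $d$ real roots $x_j(\theta)$. Let $\mu_\theta$ give mass $2\pi/|\Theta'(x_j(\theta))|$ to each root. By a change of variables, the average of $\mu_\theta$ over $\theta$ is Lebesgue measure.

For $g_1,g_2\in\mathcal H$ and any nonzero integer $j$, Cauchy's theorem gives $\int\Theta^jg_1\overline{g_2}\,dx=0$. Thus the continuous function $\theta\mapsto\int g_1\overline{g_2}\,d\mu_\theta$ has only a constant Fourier coefficient. Evaluation at the roots is therefore a unitary map from $\mathcal H$ onto $L^2(\mu_\theta)$.

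Let $A_\theta$ be multiplication by $x$ in $L^2(\mu_\theta)$, transported to $\mathcal H$. All the $A_\theta$ agree on the subspace $\deg P\le d-2$. Hence $A_\theta^2-A_\pi^2$ has rank at most two.

Viewed as real matrices of size $4m$, the matrices $A_\theta^2$ and $A_\pi^2$ differ by rank at most four. Pass from one to the other by rank one steps, making the positive steps first so that every intermediate matrix is positive semidefinite. Since passing to real matrices doubles trace norms,
$$\|F(A_\theta)-F(A_\pi)\|_1\le2D.$$
Consequently, the operator
$$T=\frac1{2\pi}\int_0^{2\pi}e^{i\theta}\big(F(A_\theta)-F(A_\pi)\big)\,d\theta$$
satisfies $\|T\|_1\le2D$ and $\langle Tg_1,g_2\rangle=\int F\Theta g_1\overline{g_2}\,dx$. Both $k_{z_l}$ and $\Theta\overline{k_{z_l}}$ belong to $\mathcal H$, and
$$a(z_l)=\langle Tk_{z_l},\Theta\overline{k_{z_l}}\rangle.$$

For $g\in L^2$, the function $v^{-3/2}\langle g,k_z\rangle$ is antiholomorphic in $z$. The mean value inequality and Plancherel's theorem give
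$$\sum_l|\langle g,k_{z_l}\rangle|^2\le C\int|\langle g,k_z\rangle|^2d\eta\le C\|g\|_{L^2}^2.$$
The same bound holds for the family $\Theta\overline{k_{z_l}}$, because $|\Theta|=1$. The singular value decomposition of $T$ and the Cauchy–Schwarz inequality now prove (2).

By (2), there is a union $\Omega$ of at most $m$ squares such that
$$\int_\Omega|a|\,d\eta\le CD,\qquad|a|\le CD/m\quad\text{outside }\Omega.$$
Define $F_1=-8\pi^{-2}\operatorname{Re}\int_\Omega a(z)\overline{\varphi_z^2}\,d\eta$. By Fact 1, it is a superposition of mass at most $CD$.

Let $\psi$ be a bump of width $\ell$ and integral zero, and put $b(z)=\int\psi\overline{\varphi_z^2}\,dx$. For a bump of width 1 centered at 0, we have $|b(z)|\le Cv^2(1+|z|)^{-3}$. Hence, by scaling, $\int|b|\,d\eta\le C\ell$. We have the reproducing formula
$$\psi=-\frac8{\pi^2}\operatorname{Re}\int b(z)k_z^2\,d\eta(z)\qquad\text{in }L^1.$$
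To check it, take Fourier transforms. Those of $(x-i)^{-2}$ and $(x-i)^{-4}$ vanish for $\xi>0$, and equal $2\pi\xi e^\xi$ and $-\pi\xi^3e^\xi/3$ for $\xi<0$. Their product has integral $-\pi^2/4$ against $d\xi/|\xi|$.

It follows that
$$\int(F-F_1)\psi=-\frac8{\pi^2}\operatorname{Re}\int_{\mathbb C^+\setminus\Omega}ab\,d\eta,$$
which has modulus at most $C\ell D/m$. □

2.3.3. *Controlling the remainder.* The remainder $h$ in Lemma 3 need not be uniformly small. The next lemma shows that it is nevertheless controlled against the measures that arise by duality. Its counting argument is familiar from well-separated decompositions of point sets [5].

LEMMA 4. *Let $h\in C_0(\mathbb R)$ satisfy $|\int h\psi|\le\tau\ell$ for all bumps of width $\ell$ and integral zero. Let $\mu$ be a signed measure on a set $E$ of $N\ge1$ points, with $|\int\psi\,d\mu|\le1$ for every bump $\psi$. Then*
$$\Big|\int h\,d\mu\Big|\le C\big(N\tau+W_N(h)\big).$$

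PROOF. For an interval $I$, let $aI$ be the closed concentric interval of length $a|I|$. Let $h_I$ be the average of $h$ against a fixed smooth probability density rescaled to $I$. If $I$ and $I'$ have comparable lengths and are at distance $O(|I|)$, then $|h_I-h_{I'}|\le C\tau$.

Consider only dyadic intervals $I$ with $3I\cap E\ne\emptyset$. Call $I$ *quiet* if $\operatorname{diam}(E\cap21I)\le|I|$, and *busy* otherwise.

There are at most $120N$ busy intervals. To see this, let $b_j$ count those of length $2^j$, and let $P_j$ be the largest size of a subset of $E$ with all distances greater than $2^j$. At least $b_j/24$ of these intervals have disjoint dilates $23I$. An extremal set for $P_{j+5}$ has at most one point in each such dilate. Delete that point, if there is one, and insert two points of $E\cap21I$ at distance greater than $2^j$. This gives $P_j-P_{j+5}\ge b_j/24$, and we sum over $j$.

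If $I$ is quiet, call $Z=E\cap21I$ its *cluster*. With $d_Z=\operatorname{dist}(Z,E\setminus Z)$, possibly infinite,
$$\operatorname{diam}Z\le|I|\le d_Z/8.\tag{3}$$
Define
$$J_Z=[\max Z+\operatorname{diam}Z,\ \max Z+d_Z/2).$$
These intervals are disjoint for distinct clusters. Indeed, $J_Z$ lies between $\max Z$ and the next point of $E$. Two clusters with the same maximum are nested, say $Z\subsetneq Z'$, and then $\operatorname{diam}Z'\ge d_Z$.

Put $c_I=h_I$ for busy $I$, and $c_I=h(\max Z+\operatorname{diam}Z)$ for quiet $I$ with cluster $Z$. In the latter case $J_Z$ contains $[\max Z+|I|,\max Z+2|I|]$, so
$$|c_I-h_I|\le C\tau+\operatorname{osc}(h;J_Z).\tag{4}$$

At each dyadic scale, choose a partition of unity $(\chi_I)$ made of translates and dilates of one smooth function, with $\chi_I$ supported in $3I$. Put $g_j=\sum_{|I|=2^j}c_I\chi_I$.

For very negative $j$, we have $g_j=h$ on $E$. For very positive $j$, the function $g_j$ is constant on $E$, with modulus at most $\sup|h|\le W_1(h)$. Testing against a wide bump shows that $|\mu(E)|\le C$. On $E$,
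$$g_j-g_{j+1}=\sum(c_I-c_{I'})\chi_I\chi_{I'},$$
where the sum is over $|I|=2^j$ and $|I'|=2^{j+1}$ with $3I\cap3I'\cap E\ne\emptyset$. Each product $\chi_I\chi_{I'}$ is a bounded multiple of a bump. It therefore suffices to bound $\sum|c_I-c_{I'}|$ over all such pairs, at all scales.

If both intervals are quiet, (3) forces their clusters to coincide, and the term vanishes. There are $O(N)$ other pairs. A pair of busy intervals contributes $O(\tau)$.

By (4), a mixed pair with cluster $Z$ contributes at most $C\tau+\operatorname{osc}(h;J_Z)$. Its busy member has a length $\ell$ in $[\operatorname{diam}Z/2,d_Z/4]$, and would be quiet if $\operatorname{diam}Z\le\ell<d_Z/12$. Thus each cluster occurs in only a bounded number of mixed pairs. Since the $J_Z$ are disjoint, the total is at most $C(N\tau+W_N(h))$. □

2.3.4. *Proofs of Proposition 1 and Theorem 1.*

PROOF OF PROPOSITION 1. Apply the Hahn–Banach and Riesz theorems in $C_0[0,\infty)$ to the version of $K_m$ with $a=0$. This gives a real signed measure $\nu$ such that
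$$K_m(f)\le\int f\,d\nu,\qquad\|\nu\|\le m,\qquad\sup_z\Big|\int\varphi_z\,d\nu\Big|\le1.$$
Its Stieltjes transform $s$ satisfies $|s(w)|\le1/|\operatorname{Im}w|$.

In fact, $|s(w)|\le C/\operatorname{dist}(w,[0,\infty))$. This needs proof only when $\operatorname{Re}w=-2R<0$ and $|\operatorname{Im}w|\le R/2$. On the circle $|\zeta+2R|=R$, the function $((\zeta+2R)^2-R^2)s(\zeta)$ has modulus at most $2R$. The maximum principle gives $|s(w)|\le2/R$, as required.

Let $\mu$ be the average of the images of $\nu$ under $x\mapsto\pm\sqrt x$. Then $\int F\,d\mu=\int f\,d\nu$ and $\int\varphi_z\,d\mu=vzs(z^2)$. Since $\operatorname{dist}(z^2,[0,\infty))\ge v|z|$, we get
$$\sup_z\Big|\int\varphi_z\,d\mu\Big|\le C.$$
Write $F=F_1+h$ as in Lemma 3. Then $|\int F_1\,d\mu|\le CD$, and (1) gives $W_m(h)\le CD$.

The integer quantiles of $|\mu|$ cut the line into at most $m$ open intervals, each of $|\mu|$-mass at most 1. Move the mass of each interval to its right endpoint, discarding that of the last interval. The resulting measure $\mu_0$ has fewer than $m$ atoms, and
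$$\Big|\int g\,d\mu-\int g\,d\mu_0\Big|\le W_m(g)\qquad\text{for }g\in C_0(\mathbb R).$$
In particular, $|\int\psi\,d\mu_0|\le C$ for every bump. Lemma 4 gives $|\int h\,d\mu_0|\le CD$, and hence $|\int h\,d\mu|\le CD$.

We have proved that $K_m\le CD_{4m}$. For $m\ge4$, conclude using $K_m\le8K_{\lfloor m/4\rfloor}$. For $m\le3$, use $K_m(f)\le3\operatorname{osc}f=3D_1(f)$. □

PROOF OF THEOREM 1. The upper bound is Lemma 1. Lemma 2 and Proposition 1 give
$$V_{n,p}(f)\ge ckK_k(f)\ge c\,\frac{k^2}{\sqrt n}K_{\sqrt n}(f),$$
and $k^2\ge c\min(n,p)$. □

2.3.5. *Proof of Corollary 1.* For (a), sufficiency follows from Lemma 1. Conversely, suppose that $\sup_mK_m(f)<\infty$. Then $f$ is a uniform limit of constants plus superpositions of bounded mass. Let $\sigma$ be a subsequential vague limit of their measures.

If $\psi\in C_c^\infty(0,\infty)$ has integral zero, then $z\mapsto\int\varphi_z\psi$ belongs to $C_0(\mathbb C^+)$. Hence $f-\operatorname{Re}\int\varphi_z\,d\sigma$ is orthogonal to every such $\psi$. Being continuous, it is constant.

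For the upper bound in (b), extend $f$ by zero. Let $f_j$ be its convolution with a fixed even mollifier at scale $2^{-j}$. Apply Fact 1(ii) to $f_j-f_{j-1}$ with $\ell=2^{-j}$, and call the resulting mass $t_j$. The supports lie in a fixed interval, so the Cauchy–Schwarz inequality and Plancherel's theorem give
$$\sum_jt_j^2\le C\int|f'|^2\le C.$$
Thus $f_J$ has mass $O(\sqrt J)$, while $\sup|f-f_J|\le C2^{-J}$. This gives $K_{\sqrt n}(f)\le C\sqrt{\log n}$.

For the lower bound, dilation allows us to work on $[0,4\pi]$. Put $J=\lceil\log_3\sqrt n\rceil$ and use the Riesz product
$$f(x)=\int_0^x\operatorname{Im}\prod_{j=1}^J\big(1+iJ^{-1/2}\cos(3^jy)\big)\,dy,\qquad0\le x\le4\pi.$$
This function is 2-Lipschitz, has period $2\pi$, and vanishes at both endpoints. Extend it by zero.

Choose a smooth $\chi$ supported in $[0,4\pi]$ with $\chi(x)+\chi(x+2\pi)=1$ on $[0,2\pi]$. Let
$$d\nu=\chi(x)\sum_{j=1}^J3^j\sin(3^jx)\,dx.$$
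Then $\int d\nu=0$, $\|\nu\|\le C\sqrt n$ and $\int f\,d\nu=\pi\sqrt J$. Since $|\widehat{\varphi_z}(\xi)|\le2\pi ve^{-v|\xi|}$, convolution with $\widehat\chi$ gives
$$\Big|\int\varphi_z\,d\nu\Big|\le C\sum_{j\ge1}3^j\big(ve^{-v3^j/2}+9^{-j}\big)\le C.$$
Therefore $K_{\sqrt n}(f)\ge c\sqrt J$, and Theorem 1 applies. □

**3. Identically distributed data and principal components.** The examples in Section 2 contain deterministic vectors and vectors of very large norm. For spectral cutoffs, neither feature is needed.

Fix a smooth nondecreasing function $g$ that equals 0 on $(-\infty,-1]$ and 1 on $[1,\infty)$. Put $f_\delta(x)=g((x-1)/\delta)$. Each difference $f_\delta-f_{2\delta}$ is a bounded multiple of a bump. For $1/2\le\delta\le1$, the function $1-f_\delta$ also agrees on $[0,\infty)$ with a bounded multiple of a bump. Telescoping and Lemma 1 give
$$V_{n,p}(f_\delta)\le C\min\{n,\sqrt n\log(1/\delta)\},\qquad0<\delta\le1/2.\tag{5}$$
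We will attain this bound with i.i.d. data.

3.1. *Perturbation of the sign of a matrix.* For a symmetric matrix $H$, let $\operatorname{gap}(H)$ be the smallest modulus of an eigenvalue. We set $\operatorname{sgn}0=0$, and write $E_{\mathcal N}$ for the compression of $E$ to a subspace $\mathcal N$. The next lemma belongs to relative perturbation theory; compare [20].

LEMMA 5. *All matrices below are real and symmetric.*

(i) *If $H$ is invertible and $\||H|^{-1/2}E|H|^{-1/2}\|\le\alpha\le1/2$, then*
$$\operatorname{gap}(H+E)\ge\operatorname{gap}(H)/2,\qquad\|\operatorname{sgn}(H+E)-\operatorname{sgn}H\|\le2\alpha.$$

(ii) *Let $H_0$ have kernel $\mathcal N\ne0$ and nonzero eigenvalues of modulus at least $a$. If $\operatorname{gap}(E_{\mathcal N})\ge b>0$ and $\|E\|^2\le\alpha^2ab$, with $\alpha\le1/4$, then*
$$\operatorname{gap}(H_0+E)\ge b/2,\qquad\|\operatorname{sgn}(H_0+E)-\operatorname{sgn}H_0-\operatorname{sgn}E_{\mathcal N}\|\le4\alpha.$$

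PROOF. For (i), let $W=|H|^{-1/2}E|H|^{-1/2}$. The gap bound follows from $H+E=|H|^{1/2}(\operatorname{sgn}H+W)|H|^{1/2}$. With $R_y=|H|^{1/2}(H-iy)^{-1}$,
$$(H+E-iy)^{-1}-(H-iy)^{-1}=-R_yW\big(\operatorname{Id}+|H|(H-iy)^{-1}W\big)^{-1}R_y.$$
The integral of the left side over $y\in\mathbb R$ is $\pi(\operatorname{sgn}(H+E)-\operatorname{sgn}H)$. Also,
$$\int\|R_yx\|^2dy=\int\|R_y^*x\|^2dy=\pi\|x\|^2.$$
The Cauchy–Schwarz inequality gives the bound $\alpha/(1-\alpha)$.

For (ii), apply (i) to $H_0+E_{\mathcal N}$ and the perturbation $E-E_{\mathcal N}$. Since $b\le\|E\|\le\alpha^2a$, the relative norm is at most $\alpha+\alpha^2$. □

3.2. *The resolution at which self-averaging fails.*

THEOREM 2. *Let $0<\rho\le1$. There are $c,\delta_0,n_0>0$, depending only on $\rho$, with the following property. Suppose that $n\ge n_0$, $\rho\le p/n\le1/\rho$ and $0<\delta\le\delta_0$. Then there is a symmetric, finitely supported law on $\mathbb R^p$ such that:*

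- *its support lies in the ball of radius $2\sqrt n$;*
- *its covariance satisfies $c\operatorname{Id}\preceq\Sigma\preceq c^{-1}\operatorname{Id}$;*
- *for an i.i.d. sample from it, $S=n^{-1}\sum_{i=1}^nx_ix_i^\top$ satisfies*
$$\operatorname{sd}[\operatorname{trace}(f(S)\Sigma)]\ge c\min\{n,\sqrt n\log(1/\delta)\}$$
*for every Borel $f:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1-\delta]$ and to $1$ on $[1+\delta,\infty)$.*

The theorem covers both $f_\delta$, for which it matches (5), and the hard cutoff $\mathbf 1_{(1,\infty)}$.

COROLLARY 2. *Suppose that $p/n$ has a finite positive limit. There are laws with the first two properties in Theorem 2, and deterministic integers $l_n$, such that the projection $\widehat P$ onto the leading $l_n$ eigenvectors of $S$ satisfies*
$$\liminf_{n\to\infty}\ \operatorname{sd}\left[\frac{\operatorname{trace}(\widehat P\Sigma)}{\operatorname{trace}\Sigma}\right]>0.$$
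*This holds for any measurable rule for breaking ties.*

The ratio lies in $[0,1]$, so no deterministic sequence approximates it in probability.

The idea of the construction is as follows. Each observation is close to a multiple of a coordinate vector. The coordinates drawn exactly once produce a cluster of eigenvalues near 1, which we split on $k$ successive scales. A count of about $k^2$ observations then switches $k$ linear constraints on or off, as in Lemma 2. These constraints affect $k$ directions on each of the $k$ scales, while changing the number of eigenvalues above 1 by only $O(k)$.

3.2.1. *Construction of one block.* Here $k\to\infty$, constants are absolute, and matrix errors are in operator norm. Put
$$\gamma=1/100,\qquad d=\gamma^{3k},\qquad\kappa=d^2,\qquad\tau=d^6,\qquad\varepsilon=d^8,\qquad q=k^2.$$
Take disjoint sets of coordinates $V_0,\dots,V_k$, with $|V_0|=\lceil ek^2\rceil$ and $|V_j|=100k$ for $j\ge1$. There are at most $103k^2$ coordinates. Define three diagonal matrices:

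- $\Delta$ equals $(-\gamma^3)^j$ on $V_j$;
- $J=\operatorname{sgn}\Delta$;
- $\Lambda=\operatorname{diag}(\lambda_s)$ equals 1 on $V_0$, and $(3+(-1)^j)/2$ on $V_j$ for $j\ge1$.

Let $N=\operatorname{diag}(N_s)$, where the $N_s$ are independent Poisson$(\lambda_s)$ variables. Put $\mathcal O=\{s:N_s=1\}$ and $B=|\mathcal O\cap V_0|$.

We will choose a deterministic matrix with $q$ rows,
$$G=[\,G_0\mid\kappa\gamma G_1\mid\cdots\mid\kappa\gamma^kG_k\,].$$
The columns of $G_j$ are indexed by $V_j$. For $j\ge1$, only the first $k$ rows of $G_j$ are nonzero. A tilde will denote restriction to the columns in $\mathcal O$. We require $\|G\|\le k^2$, and that the following hold with probability $1-o(1)$:

(a) $\max_sN_s\le k$.

(b) For each $j\ge1$, the matrix $\widetilde G_j$ has $k$ singular values in $[3,8]$.

(c) If $B\ge q$, then $\widetilde G_0$ has $q$ singular values at least $k^{-4}$. If $B\le q-k$, its last $q-k$ rows have $B$ singular values at least $k^{-4}$.

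To find $G$, first take the free entries to be independent centered Gaussians, of variance 1 in $G_0$ and $1/k$ in the other $G_j$. With probability $1-o(1)$, every $\widetilde G_j$ with $j\ge1$ has between $25k$ and $40k$ columns.

An $a\times b$ standard Gaussian matrix, with $a\le b$, has all its singular values within $\sqrt a+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$ ([8], Theorem II.13). This gives (b) and the norm bound. Its least singular value is below $t$ with probability at most $a^{3/2}t$, as one sees from the distance of each row to the span of the others. This gives (c). Property (a) follows from a union bound. By Fubini's theorem, we can now fix $G$.

Define
$$L=G^\top G+\tau\Delta,\qquad T=\operatorname{Id}+\varepsilon L/2,\qquad Z=\operatorname{trace}\big(f(TNT)\,T\Lambda T\big).$$

LEMMA 6. *If $k$ is large, $\delta\le d^{16}$, and $f$ is as in Theorem 2, then $|Z|\le Ck^2$ and $\operatorname{var}Z\ge ck^4$.*

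PROOF. The first bound is immediate. Let $\mathcal E_+$ and $\mathcal E_-$ be the intersections of (a)–(c) with $\{B\ge q\}$ and $\{B\le q-k\}$, respectively. The variable $B$ is binomial, with mean $q+O(1)$ and variance asymptotic to $(1-1/e)k^2$. Hence both events have probabilities bounded below.

We first compute $\operatorname{sgn}L_{\mathcal O}$ on these events. In this computation all matrices are restricted to $\mathcal O$. Put $\mathcal N=\ker\widetilde G$, and let $\Pi$ project onto $\mathcal N$.

• *The event $\mathcal E_+$.* The matrix $\widetilde G$ has $q$ singular values at least $k^{-4}$, and
$$\Pi=\operatorname{Id}-\widetilde G^\top(\widetilde G\widetilde G^\top)^{-1}\widetilde G.$$
Thus $\Pi$ is within $\kappa k^C=o(d)$ of its value at $\kappa=0$. At $\kappa=0$, the space $\mathcal N^\perp$ is supported on $V_0$, where $\Delta=\operatorname{Id}$. Therefore
$$\operatorname{Id}-\Pi+\Pi\Delta\Pi=\Delta+o(d).$$
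Lemma 5(i) gives $\operatorname{gap}(\Delta_{\mathcal N})\ge d/2$ and
$$\operatorname{Id}-\Pi+\operatorname{sgn}\Delta_{\mathcal N}=J+o(1).\tag{6}$$

• *The event $\mathcal E_-$.* Write $\psi_j$ for the part of a vector $\psi$ on $V_j$. By (c),
$$\mathcal N=\Big\{\psi:\ \psi_0=0,\ \sum_{j\ge1}\gamma^j\widetilde G_j\psi_j=0\Big\}.$$
For $\psi\perp\mathcal N$, we have both
$$\|\widetilde G\psi\|\ge k^{-4}\|\psi_0\|\qquad\text{and}\qquad\|\widetilde G\psi\|\ge3\kappa\gamma\|\psi-\psi_0\|-k^2\|\psi_0\|.$$
Hence the nonzero singular values of $\widetilde G$ are at least $\kappa k^{-C}$.

Let $R_j$ be the row space of $\widetilde G_j$ for $j\ge1$. Put $R=\bigoplus_jR_j$ and $\mathcal M=\mathcal N\cap R$. Then $\dim\mathcal M=k^2-k$, and $\mathcal N$ is the orthogonal sum of $\mathcal M$ and the spaces $\ker\widetilde G_j$, $j\ge1$. Each of these kernels lies in an eigenspace of $\Delta$.

For $j\ge2$, define $Y:R_j\to R_{j-1}$ by $\widetilde G_{j-1}Y=\widetilde G_j$. By (b), its singular values lie in $[1/3,3]$. If $y\in R_j$, then $\psi=y-\gamma Yy$ belongs to $\mathcal M$, and
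$$(-1)^{j-1}\psi^\top\Delta\psi=\gamma^{3j-3}\big(\gamma^2\|Yy\|^2-\gamma^3\|y\|^2\big)\ge d\|\psi\|^2.\tag{7}$$
Thus $\psi$ lies almost entirely on $V_j$, but its quadratic form has the sign belonging to $V_{j-1}$.

Let $U_+$ and $U_-$ be the spans of these vectors for odd and even $j$, respectively. Vectors with distinct indices of the same parity have disjoint supports. By (7), we have $\Delta\succeq d$ on $U_+$ and $\Delta\preceq-d$ on $U_-$. Counting dimensions shows that $\mathcal M$ is their direct sum.

Let $J_1$ act on $\mathcal M$ as $\pm1$ on $U_\pm$. For $\psi=(\operatorname{Id}-\gamma Y)y$, with $y\in\bigoplus_{j\ge2}R_j$,
$$\|(J_1+J)\psi\|=2\gamma\|YJy\|\le7\gamma\|\psi\|.$$
If $\psi=\psi_++\psi_-$ is a unit eigenvector of $\Delta_{\mathcal M}$ with eigenvalue $\mu$, then
$$\mu\,\psi^\top J_1\psi=\psi_+^\top\Delta\psi_+-\psi_-^\top\Delta\psi_-\ge d/2.$$
(This use of opposite definiteness is in the spirit of the $\tan2\theta$ theorem of [9].) It follows that $|\mu|\ge d/3$ and $\operatorname{sgn}(\mu)\psi^\top J\psi\le7\gamma$.

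Consequently, $\operatorname{gap}(\Delta_{\mathcal N})\ge d/3$ and
$$\operatorname{Id}-\Pi+\operatorname{sgn}\Delta_{\mathcal N}=J+X,\qquad X=\operatorname{sgn}\Delta_{\mathcal M}+\operatorname{Id}_{R\ominus\mathcal M}-J_R.\tag{8}$$
Summing the last eigenvector inequality over an eigenbasis gives
$$\operatorname{trace}(JX)\le-(1-7\gamma)k^2+k.$$
The signature of $\Delta_{\mathcal M}$ is $\dim U_+-\dim U_-=O(k)$, so $\operatorname{trace}X=O(k)$. Since $\Lambda=(3\operatorname{Id}+J)/2$ on $R$,
$$\operatorname{trace}(X\Lambda)\le-0.46k^2\tag{9}$$
for large $k$.

• *Return to the sample matrix.* On either event, apply Lemma 5(ii) to $L_{\mathcal O}=\widetilde G^\top\widetilde G+\tau\Delta$. We may take $\alpha^2=\tau k^C/(\kappa^2d)=o(1)$. Hence $\operatorname{gap}(L_{\mathcal O})\ge d^7/6$, and $\operatorname{sgn}L_{\mathcal O}$ is given by (6) or (8), up to $o(1)$.

On the full block,
$$TNT-\operatorname{Id}=(N-\operatorname{Id})+E,\qquad\|E\|\le\varepsilon k^C,\qquad E_{\mathcal O}=\varepsilon L_{\mathcal O}+O(\varepsilon^2k^C).$$
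Since $\varepsilon k^C/d^7\to0$, the two parts of Lemma 5 give
$$\operatorname{gap}(TNT-\operatorname{Id})\ge d^{16},\qquad\operatorname{sgn}(TNT-\operatorname{Id})=\operatorname{sgn}(N-\operatorname{Id})+\operatorname{sgn}L_{\mathcal O}+o(1).$$
In particular, $f(TNT)=(\operatorname{Id}+\operatorname{sgn}(TNT-\operatorname{Id}))/2$. Also, $T\Lambda T=\Lambda+o(1)$.

Put
$$Z_0=\sum_s\lambda_s\big(\mathbf 1\{N_s\ge2\}+\mathbf 1\{N_s=1,\ J_{ss}=1\}\big).$$
On $\mathcal E_+$ we have $Z=Z_0+o(k^2)$. On $\mathcal E_-$, (9) gives $Z\le Z_0-k^2/5$. Since $\operatorname{var}Z_0=O(k^2)$, the lemma follows. □

3.2.2. *Proof of Theorem 2.* Constants may now depend on $\rho$. Put $P=\min(n/4,p/2)$, and let $k$ be the largest integer such that
$$\gamma^{48k}\ge\delta\qquad\text{and}\qquad103k^2\le P.$$
Then $k\asymp\min\{\log(1/\delta),\sqrt n\}$. We can make $k$ as large as needed by choosing $\delta_0$ and $n_0$.

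Place $b=\lfloor P/(103k^2)\rfloor$ copies of the block on disjoint coordinates. Their intensities $\lambda_s$ sum to at most $n/2$. On the remaining coordinates, of which there are at least $p/2$, put $T=\operatorname{Id}$ and choose equal intensities so that $\sum_{s=1}^p\lambda_s=n$.

Let $x=\pm\sqrt n\,Te_s$, where the sign is uniform and $s$ is drawn with probability $\lambda_s/n$. Then
$$\Sigma=T\Lambda T,\qquad S=TNT,$$
where $N$ now contains multinomial counts. The first two assertions of the theorem follow.

Let $Z_*$ be the total contribution of the blocks to $\operatorname{trace}(f(S)\Sigma)$, and let $Z_*'$ be an independent copy. With Poisson counts, Lemma 6 shows that $Z_*-Z_*'$ has second moment at least $cbk^4$ and fourth moment at most $Cb^2k^8$. The Paley–Zygmund inequality gives
$$\mathbf P\big(|Z_*-Z_*'|\ge c\sqrt b\,k^2\big)\ge c.\tag{10}$$

The multinomial law of the block counts has the following density with respect to their Poisson law:
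$$\frac{\mathbf P\big(\operatorname{Poisson}(n-\sum\lambda_s)=n-\sum N_s\big)}{\mathbf P(\operatorname{Poisson}(n)=n)}.$$
Both sums run over block coordinates. For any fixed $A$ and large $n$, Stirling's formula bounds this density below on $\{|\sum(N_s-\lambda_s)|\le A\sqrt n\}$. By Chebyshev's inequality, the complement of this event has Poisson probability at most $A^{-2}$. Taking $A$ large transfers (10) to the multinomial model, with a smaller constant.

Thus $\operatorname{sd}Z_*\ge c\sqrt b\,k^2\ge c\sqrt n\,k$. The remaining coordinates contribute $\sum\lambda_sf(N_s)$, whose standard deviation is $O(\sqrt n)$ by the Efron–Stein inequality. For large $k$, the triangle inequality proves the theorem. □

3.2.3. *Proof of Corollary 2.* Apply Theorem 2 with $\delta=e^{-\sqrt n}$ to $P_0=\mathbf 1_{(1,\infty)}(S)$. Deleting one observation changes $\operatorname{rank}P_0$ by at most one, so this rank has variance at most $n$. Let $l_n$ be an integer nearest to its mean.

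The ranges of $P_0$ and $\widehat P$ are nested. Therefore
$$|\operatorname{trace}((\widehat P-P_0)\Sigma)|\le\|\Sigma\|\,|l_n-\operatorname{rank}P_0|,$$
and the right side has $L^2$ norm $O(\sqrt n)$. On the other hand, $\operatorname{sd}[\operatorname{trace}(P_0\Sigma)]\ge cn$ and $\operatorname{trace}\Sigma\asymp n$. The corollary follows. □

**4. Conclusion.** When $p/n$ is bounded below, the weighted resolvent bound of [10] gives the correct worst-case order of the standard deviation for every test function in $\mathcal C$. Unlike its unweighted counterpart, it does not extend with the rate $\sqrt n$ to all functions of bounded variation, or even uniformly to compactly supported Lipschitz functions.

For PCA with $p\asymp n$ and bounded $\Sigma$, the results identify the only possible obstruction. By (5), the normalized variance retained above a fixed positive threshold self-averages whenever $o_{\mathbf P}(n)$ sample eigenvalues lie within relative distance $\delta_n$ of it, for some $\delta_n$ with $\log(1/\delta_n)=o(\sqrt n)$. Theorem 2 shows that smoothing at width $e^{-c\sqrt n}$ no longer guarantees self-averaging, even for i.i.d. data.

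We have not determined whether i.i.d. vectors attain the bound of Theorem 1 for every $f\in\mathcal C$, nor the sharp order when $p/n\to0$.
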